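# EXACT MINIMAX EXCESS RISK IN EMPIRICAL BAYES AND COMPOUND ESTIMATION OF NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang (1997) showed that the Bayes rule for $n$ normal means, truncated at density level $\rho\gg\sqrt{(\log n)/n}$, can be matched in risk uniformly over all priors up to a remainder $O((\log n)^{3/2}/(n\rho))$. We find the smallest possible remainder, including its constant, for every $\rho\le1$ with $n\rho\to\infty$. This is the whole range in which the remainder can vanish. For small $\rho$ the answer is $\{\log(n\rho)\}^{3/2}/(3\pi n\rho)$. At $\rho\asymp n^{-1/3}\sqrt{\log n}$ there is an explicit transition, beyond which a correction based on ranks lowers the order of the remainder. For fixed $\rho$ the order is $(\log n)^3/n^2$ in the empirical Bayes problem and $1/n$ in the compound problem.

*Key words and phrases:* Compound decision, empirical Bayes, exact constant, minimaxity, normal mixture, ranks.

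## 1. Introduction

Let $(X_j,\theta_j)$, $1\le j\le n$, be independent, with $X_j|\theta_j\sim N(\theta_j,1)$. An estimator of the means has risk

$$R_n(\hat\theta)=\frac1n\sum_{j=1}^nE(\hat\theta_j-\theta_j)^2.\tag{1}$$

Following Robbins (1951, 1956), we speak of the compound setting when the $\theta_j$ are constants, and of the empirical Bayes (EB) setting when they are identically distributed. Put $G_n(x)=n^{-1}\sum_jP\{\theta_j\le x\}$ and $f(x;G)=\int\varphi(x-\theta)dG(\theta)$, where $\varphi$ is the standard normal density. The best rule of the form $t(X_j)$ is the Bayes rule for $G_n$. No estimator approaches its risk uniformly in $G_n$, because nothing can be learned where the observations are too sparse. Zhang (1997) therefore proposed as a benchmark the truncated Bayes rule

$$t^*(x;\rho,G_n)=x+\frac{f'(x;G_n)}{\max(f(x;G_n),\rho)}.\tag{2}$$

He constructed a general empirical Bayes (GEB) estimator $\hat t_n(X_j)$ whose risk exceeds that of (2) by at most

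$$(1+o(1))\Big\{\frac{a_n}{\sqrt3}+\sqrt{-\log(\rho^2)}\Big\}^2\frac{a_n}{\pi\rho n}\tag{3}$$

for all $G_n$, provided that $\sqrt{2\log n}\le a_n=O(\sqrt{\log n})$ and $a_n/(\rho\sqrt n)\to0$.

Later work has concentrated on the regret against the untruncated rule over restricted classes of priors. Upper bounds were given by Zhang (2005), Brown and Greenshtein (2009), Jiang and Zhang (2009) and Saha and Guntuboyina (2020), and lower bounds by Polyanskiy and Wu (2021). Chen and Wu (2026) proved that the minimax EB regret for priors on a fixed interval is of order $(\log n/\log\log n)^2/n$. Liu (2026) found its order under general tail constraints, uniformly in the scale of the prior. These results leave the constants open, and they do not determine the best replacement for (3), in which the prior is unrestricted.

In this paper we determine that replacement up to a factor $1+o(1)$, in both settings. For $\rho=n^{-\alpha}$ the comparison with (3) is as follows.

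- If $0\le\alpha<1/3$, the order of (3) can be improved, by a power of $n$ in the EB setting and by the factor $(\log n)^{3/2}$ in the compound setting.
- If $1/3\le\alpha<1/2$, the order of (3) is correct, but its constant is more than 20 times the optimal one.
- If $1/2\le\alpha<1$, (3) does not apply, and our result does.

## 2. Estimation of Normal Means

For $f=f(\cdot;G)$ write $s=f'/f$ and $m=\min(f/\rho,1)$, with $m=1$ if $\rho=0$. As in Zhang (1997), define

$$J(\rho,G)=\int s^2m(2-m)f,\qquad \Delta(\rho,G)=J(0,G)-J(\rho,G)=\int s^2(1-m)^2f.\tag{4}$$

If $\theta\sim G$ and $X|\theta\sim N(\theta,1)$, then $E(\theta-X|X)=s(X)$. Hence $J(0,G)\le1$, and for $w\in L^2(f)$,

$$E(X+w(X)-\theta)^2=1+\int(w^2f-2wf')=1-J(0,G)+\int(w-s)^2f.\tag{5}$$

In particular, (2) has risk $1-J(\rho,G_n)$. The minimax excess risk is

$$\inf_{\hat\theta}\ \sup\ \{R_n(\hat\theta)-1+J(\rho,G_n)\},\tag{6}$$

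with the infimum over all estimators. We call it $\epsilon_n^{EB}(\rho)$ when the supremum is over all priors in the EB setting, and $\epsilon_n^{C}(\rho)$ when it is over all constant vectors in $\mathbb R^n$. Set

$$N=n\rho,\qquad a=\sqrt{\log N},\qquad v=\frac{a^3}{3\pi N},\qquad\lambda=\frac v{\rho^2},\tag{7}$$

and let $\Psi(\lambda)=\max_{0\le h\le1}\Phi(\lambda,h)$, where

$$\Phi(\lambda,h)=\lambda h-4\sqrt\lambda\int_0^h(1-y)\sqrt{h-y}\,dy=\lambda h-\sqrt\lambda\Big(\frac83h^{3/2}-\frac{16}{15}h^{5/2}\Big).\tag{8}$$

**Theorem 1.** *Let $0<\rho=\rho_n\le1$ and $n\rho\to\infty$. Then*

$$\epsilon_n^{EB}(\rho)=(1+o(1))\,\rho^2\Psi(\lambda),\tag{9}$$

$$\epsilon_n^{C}(\rho)=(1+o(1))\Big\{\rho^2\Psi(\lambda)+\frac1{2\sqrt\pi\,n\rho}\Big\}.\tag{10}$$

*One sequence of GEB estimators attains both values. Its excess risk is bounded by the right side of* (10) *uniformly over all independent $\theta_1,\ldots,\theta_n$.*

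The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6. We make no claim for dependent means.

**Proposition 1.** *The function $\Psi$ is positive and continuous on $(0,\infty)$, $\Psi(\lambda)\sim\lambda$ as $\lambda\to\infty$, and $\Psi(\lambda)\sim\lambda^2/48$ as $\lambda\to0$. Consequently $\Psi(c\lambda)/\Psi(\lambda)\to1$ as $c\to1$, uniformly in $\lambda$.*

Positivity and continuity are clear from (8), which also gives $\lambda-\frac85\sqrt\lambda\le\Psi(\lambda)\le\lambda$. Since $\Phi\ge0$ forces $h\le\lambda$, the term in $h^{5/2}$ is negligible as $\lambda\to0$. Finally, $\max_h(\lambda h-\frac83\sqrt\lambda h^{3/2})=\lambda^2/48$.

**Corollary 1.** *Let $\rho\le1$.*

(i) *If $1/n\ll\rho\ll n^{-1/3}\sqrt{\log n}$, then*
$$\epsilon_n^{EB}(\rho)\sim\epsilon_n^C(\rho)\sim\frac{\{\log(n\rho)\}^{3/2}}{3\pi n\rho}.$$

(ii) *If $\rho\gg n^{-1/3}\sqrt{\log n}$, then*
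$$\epsilon_n^{EB}(\rho)\sim\frac{\{\log(n\rho)\}^3}{432\pi^2n^2\rho^4}.$$
*The same holds for $\epsilon_n^C(\rho)$ if also $\rho\ll n^{-1/3}\log n$.*

(iii) *If $\rho\gg n^{-1/3}\log n$, then $\epsilon_n^C(\rho)\sim1/(2\sqrt\pi\,n\rho)$ and $\epsilon_n^C(\rho)/\epsilon_n^{EB}(\rho)\to\infty$.*

The order in (i) is consistent with the regret $\sigma\log^2(n/\sigma)/n$ found by Liu (2026) for subgaussian priors of scale $\sigma$, if $1/\rho$ is read as the effective range $\sigma\sqrt{\log(n/\sigma)}$ of such priors.

**Corollary 2.** *Let $0<\rho_n\le1$. In either setting, $\epsilon_n(\rho_n)\to0$ if and only if $n\rho_n\to\infty$.*

Sufficiency is contained in Theorem 1. Suppose that $\epsilon_n(\rho_n)\to0$ while $n\rho_n$ is bounded along a subsequence. Take $N_n\to\infty$ with $N_n\le\log n$ and $N_n\epsilon_n(\rho_n)\to0$. Since $J(\rho,G)$ decreases in $\rho$, Corollary 1 gives $\epsilon_n(\rho_n)\ge\epsilon_n(N_n/n)\ge1/N_n$ eventually along the subsequence, a contradiction.

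Let $\mathcal G_k$ be the class of distributions with at most $k$ support points. Zhang (1997) obtained the untruncated Bayes risk uniformly on $\mathcal G_{k_n}$ for $k_n=o(\sqrt{n/\log n})$ and left the best range open. The bounds of Saha and Guntuboyina (2020) reach $k_n$ within logarithmic factors of $n$.

**Corollary 3.** *In either setting, there are estimators with*
$$\sup_{G_n\in\mathcal G_{k_n}}\{R_n(\hat\theta)-1+J(0,G_n)\}\le o(1)$$
*if and only if $k_n=o(n)$.*

Indeed, if $G$ has masses $\pi_1,\ldots,\pi_k$, the Jensen inequality gives

$$\Delta(\rho,G)\le\sum_i\pi_i\int z^2\varphi(z)I\{\pi_i\varphi(z)<\rho\}dz\le\sqrt{k\rho}\int z^2\sqrt{\varphi(z)}\,dz.$$

So Theorem 1 with $\rho=(nk_n)^{-1/2}$ proves sufficiency. For necessity, let $k=\min(k_n,n)$, draw $k$ atoms independently from $N(0,B)$, and sample the $\theta_j$ uniformly from them. As $B\to\infty$ the atoms separate, so $E\{1-J(0,G_n)\}\to0$. Even if the atom label of each observation is disclosed, the Bayes risk tends to $(k/n)\{1-(1-1/k)^n\}\ge(1-e^{-1})k/n$.

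We now describe the estimators. For $0<\gamma<1$ let

$$K(x,\gamma)=\frac{\sin(ax/\sqrt\gamma)}{\pi x}\exp\Big\{-\frac{(1-\gamma)x^2}{2\gamma}\Big\}.\tag{11}$$

This is Zhang's kernel with a Gaussian factor, a device from sampling theory (cf. Qian (2003)). Fix $0<\delta<1/10$, put $K_0=K(\cdot,1/5)$ and $K_1=K(\cdot,1-\delta)$, and define

$$\hat f(x)=\frac1n\sum_iK_0(x-X_i),\quad\tilde f(x)=\frac1n\sum_iK_1(x-X_i),\quad\hat F(x)=\frac1n\sum_iI\{X_i\le x\}.\tag{12}$$

The estimate $\tilde f'$ has nearly the optimal variance, while $\hat f'$ has a smaller bias next to high peaks of the density. We combine them in the spirit of Lepskii (1990). With $[y]_c=\max(-c,\min(y,c))$, $\tau=\rho a^2/\sqrt N$ and $T=a^{3/2}$, let

$$\hat d=\hat f'+[\tilde f'-\hat f']_\tau,\qquad\hat s=\Big[\frac{\hat d}{\max(\hat f,\rho)}\Big]_T.\tag{13}$$

Next let $Q(h)=h-h^2/2$ and $\hat m=\min(\hat f_+/\rho,1)$. For a function $S(p,q)$ specified in Section 4, with partial derivative $S_q$, set

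$$\hat u=\frac\rho2S_q(\hat F,Q(\hat m)),\qquad\hat w=\hat s+\hat u.\tag{14}$$

A subscript $[j]$ means that the term $i=j$ is left out of (12), the divisor $n$ being kept. Our estimator is

$$\hat\theta_j=X_j+\hat w_{[j]}(X_j).\tag{15}$$

At $x=X_j$, the omission lowers $\hat f$ by $K_0(0)/n$ and $\hat F$ by $1/n$, and leaves the derivatives unchanged. Thus (15) has the GEB form $\hat t_n(X_j)$.

The role of $\hat u$ is easiest to see informally when $\lambda$ is small and $f\ll\rho$. The noise in $\hat s$ then costs about $(v/\rho)\int f^2$. If $F$ is the distribution function of $f$, adding the Wilcoxon score $b(1-2F)$ changes the risk by about $b^2/3-4b\int f^2$. The choice $b=v/(4\rho)$ cancels the cost of the noise for every such $f$, at the price $b^2/3=\rho^2\lambda^2/48$.

## 3. Estimation of the Mixture Density and Its Score

In Sections 3–5, $f_j$ is the density of $X_j$, $f=n^{-1}\sum_jf_j=f(\cdot;G_n)$, and $s,m$ are as in Section 2. Inequalities are asserted for large $n$. Constants $C$ and terms $o(1)$ may depend on $\delta$ and other fixed choices, but not on $x$ or on the distributions of the $\theta_j$.

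The results of Sections 3 and 4 cover two cases:

(a) the $\theta_j$ are independent and (12) uses all observations;

(b) the $\theta_j$ are also identically distributed and one observation is left out.

Put $\psi_\gamma(x)=(1+|x|)e^{\gamma x^2/2}\varphi(x)$.

**Lemma 1.** *Fix $\gamma$ and let $K=K(\cdot,\gamma)$. The Fourier transform of $K$ takes values in $[0,1]$, and for $k=0,1$,*

$$|K^{(k)}*\varphi-\varphi^{(k)}|\le\frac{C\psi_\gamma}{\sqrt N},\qquad(K^{(k)})^2*\varphi\le Ca^{2k+1}\psi_\gamma,\qquad\|K^{(k)}\|_\infty\le Ca^{k+1}.\tag{16}$$

*Moreover,*

$$(K')^2*\varphi\le C(a^3\psi_{1/5}+a^2\psi_\gamma),\qquad\|K'\|_2^2\le(1+o(1))\frac{a^3}{3\pi\gamma^{3/2}}.\tag{17}$$

**Proof.** Let $b=a/\sqrt\gamma$. Write $K=\kappa W$, where $\kappa(y)=(2\pi)^{-1}\int_{-b}^be^{ity}dt$ and $W$ is the Gaussian factor in (11). The transform of $K$ is an indicator function convolved with a probability density, which gives the first assertion. Completing the square,

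$$W(y)\varphi(x-y)=e^{\gamma x^2/2}\varphi(x)\,e^{-(y-\gamma x)^2/(2\gamma)}.\tag{18}$$

Fourier inversion of (18) at $y=0$ yields

$$\varphi(x)-K*\varphi(x)=\frac{\sqrt\gamma}{2\pi}e^{-(1-\gamma)x^2/2}\int_{|t|>b}e^{i\gamma xt-\gamma t^2/2}dt.$$

Since $e^{-\gamma b^2/2}=N^{-1/2}$, this formula and its derivative give the first bound in (16).

We have $|\kappa^{(k)}(y)|\le Ca^k\min(a,1/|y|)$ and $|W'|\le C\sqrt W$. Hence $K^{(k)}(y)^2\le Ca^{2k}\min(a^2,y^{-2})W(y)$, and with (18) this gives the rest of (16). In $(K')^2*\varphi$, the range $|y|>1$ contributes at most $Ca^2\psi_\gamma$. For $|y|\le1$ we use $\varphi(x-y)\le e^{|x|}\varphi(x)\le C\psi_{1/5}(x)$. Finally $\|K'\|_2\le\|\kappa'\|_2+C\|\kappa\|_2$, where $\|\kappa'\|_2^2=b^3/(3\pi)$ and $\|\kappa\|_2^2=b/\pi$. ∎

All errors will be measured against $M=\int fm\le1$, which can be arbitrarily small. Let $\bar f$ be the convolution of $f$ with the standard Cauchy density, and put

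$$\bar m=\min(\bar f/\rho,1),\qquad D=(\psi_{1/5}*G_n)/f,\qquad f_\vee=\max(f,\rho).$$

Note that $m=f/f_\vee$.

**Lemma 2.** *For integrable $k\ge0$, $\int(k*f)m\le\|k\|_1M$. Also $\int\bar f\bar m\le2M$, and*

$$(1+|s|)e^{s^2/10}\le D,\qquad D^4f\le C\bar f,\qquad\psi_\gamma*G_n\le C\bar f.\tag{19}$$

*In particular, $\int D^4fm\le CM$.*

**Proof.** The function $A(y)=\int_0^y\min(t/\rho,1)dt$ is convex, so

$$\{f(x-y)-f(x)\}m(x)\le A(f(x-y))-A(f(x)).$$

The right side has integral zero in $x$, and the first claim follows. Since $A(y)\le y\min(y/\rho,1)\le2A(y)$, the Jensen inequality gives $\int\bar f\bar m\le2\int A(\bar f)\le2\int A(f)\le2M$.

Let $\theta\sim G_n$ and $Z=\theta-X$. Then $s(X)=E(Z|X)$ and $D(X)=E\{(1+|Z|)e^{Z^2/10}|X\}$. The Jensen inequality gives the first bound in (19), and also $D^4f\le\{(1+|x|)^4e^{2x^2/5}\varphi\}*G_n$. The convolution of $\varphi$ with the Cauchy density is at least $C^{-1}(1+x^2)^{-1}$, so the other two bounds follow. They imply $m\le C\bar m$, and hence the last claim. ∎

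**Theorem 2.** *In cases* (a) *and* (b),

$$E\int(\hat s-ms)^2f\le\{(1-\delta)^{-3/2}+o(1)\}vM,\qquad\int(E\hat s-ms)^2f_\vee\le o(1)vM.\tag{20}$$

**Proof.** Write $\hat f'-f'=Z_0+b_0$ and $\tilde f'-f'=Z_1+b_1$, where the $Z_i$ are centered and the $b_i$ are nonrandom. Lemmas 1 and 2 give

$$|b_0|\le\frac{CDf}{\sqrt N},\quad|b_1|\le\frac{C\bar f}{\sqrt N},\quad EZ_0^2\le\frac{Ca^3Df}n,\quad EZ_1^2\le\frac{C(a^3Df+a^2\bar f)}n.\tag{21}$$

In case (b) the expectations of (12) carry a factor $1-1/n$. Its effect is absorbed in (21), since $1/n\le N^{-1/2}$.

A sum of independent centered variables, each bounded by $c$, with total variance $\sigma^2$, has fourth moment at most $3\sigma^4+c^2\sigma^2$. Hence $EZ_0^4\le CmD^2f_\vee^2(a^3/n)^2$. The same arguments apply to $\hat f$. So $e_k=|\hat f^{(k)}-f^{(k)}|/f_\vee$ satisfies

$$Ee_k^r\le CmD^r(a^{2k+1}/N)^{r/2},\qquad k=0,1,\quad r=2,4.\tag{22}$$

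We first prove (20) with $z=\hat d/f_\vee$ in place of $\hat s$. Put $B=\{aDf+\min(\bar f,a^2\rho)\}/\sqrt N$. Since $\min(\bar f,a^2\rho)^2\le a^2\rho\bar f\bar m$, Lemma 2 gives

$$\int B^2/f_\vee\le Ca^2M/N=o(1)vM.\tag{23}$$

Let $\Pi$ be the projection on the interval $[\hat f'-\tau,\hat f'+\tau]$, so that $\hat d=\Pi(f'+Z_1+b_1)$. Comparing this successively with $\Pi(f'+Z_1)$, $\Pi(f')$ and $f'$, we get

$$|\hat d-f'|\le\min(|b_1|,2\tau)+|Z_1|+(|Z_0+b_0|-\tau)_+\le|Z_1|+CB+Z_0^2/\tau.$$

By Lemma 2 and (17),

$$E\int Z_1^2\frac f{f_\vee^2}\le\frac1N\int\{(K_1')^2*f\}m\le\{(1-\delta)^{-3/2}+o(1)\}vM.$$

Also $E\int(Z_0^2/\tau)^2f/f_\vee^2\le C(a^2/N)\int D^2fm=o(1)vM$. With (23) and the Minkowski inequality, these give the first bound for $z$.

Since $|y-[y]_\tau|\le y^2/\tau$ and $Z_1-Z_0$ is centered, (21) gives

$$|E\hat d-f'|\le|b_0|+\min\{\tau,\ |b_0|+|b_1|+E(Z_1-Z_0)^2/\tau\}\le CB.$$

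The second bound for $z$ now follows from (23).

It remains to compare $\hat s$ with $z$. For $c>0$, the number $[cy]_T$ lies between $[y]_T$ and $c[y]_T$, so

$$|[cy]_T-[y]_T|\le|c-1|\,|[y]_T|.\tag{24}$$

Take $c=\max(\hat f,\rho)/f_\vee$ and $y=z/c$. Then $|c-1|\le e_0$, and $c=1$ when $m+e_0<1$. Therefore $|c-1|\le e_0\min(1,m+e_0)$. Further, $|z|\le m|s|+e_1+1$, and (24) gives $|\hat s|\le|z|+Te_0$. A second use of (24) yields

$$|\hat s-[z]_T|\le C(mDe_0+Te_0^2+e_1^2).$$

By (19), $|s|I\{|s|>T/2\}\le De^{-a^3/40}\le D/N$, so $|z-[z]_T|\le mD/N+e_1^2$. Now (22) gives

$$E|\hat s-z|\le CmD^2\sqrt{a/N},\qquad E(\hat s-z)^2\le CmD^4a/N.$$

Thus $\int\{fE(\hat s-z)^2+f_\vee(E|\hat s-z|)^2\}\le C(a/N)\int D^4fm=o(1)vM$, which completes the proof. ∎

## 4. Proof of Theorem 1 (Part I)

This section constructs the rank correction and proves the upper bound in (9). Let $V:[0,1/2]\to[0,1]$ be the inverse of $Q$, extended by $0$ to the left and by $1$ to the right. We need smooth functions $S$ on $[0,1]\times[0,1/2]$ with

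$$S(0,0)=S(1,0),\qquad S_p+S_q^2/4+\ell V(q)\le(1+\delta)\Psi(\ell).\tag{25}$$

This is a Hamilton–Jacobi inequality. Approximating a value function by smooth solutions of such inequalities is a standard idea in control theory (cf. Fleming and Vermes (1989)).

**Lemma 3.** *For every $\ell>0$, (25) has a smooth solution. For large $\ell$ one may take $S=0$. For small $\ell$ one may take*

$$S(p,q)=\ell(\tfrac12-p)\{(1+2\ell)q+2q^2\}+\frac{\ell^2(1+2\ell)^2}4\int_0^p\{\tfrac1{12}-(\tfrac12-t)^2\}dt.\tag{26}$$

**Proof.** The case of large $\ell$ follows from Proposition 1. For (26) and $\ell\le1/2$ we have $S_q^2/4\le\ell^2(1+2\ell)^2(\frac12-p)^2/4+2\ell^2q$. Since $V(q)\le q+2q^2$, the left side of the inequality in (25) is at most $\ell^2(1+2\ell)^2/48$. Proposition 1 applies again.

Now fix any $\ell$. Let $y$ be a Lipschitz path on an interval of length $L\ge1$, vanishing at both ends, and put $h=V(\max y)$. Then

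$$\ell V(y)-y'^2\le\ell h-2|y'|\sqrt{\ell(h-V(y))}.$$

The path crosses each level in $(0,Q(h))$ at least twice. Hence

$$\int\{\ell V(y)-y'^2\}\le\ell hL-4\sqrt\ell\int_0^{Q(h)}\sqrt{h-V(q)}\,dq\le\Psi(\ell)+\ell(L-1).\tag{27}$$

For $\eta>0$, $p<1+\eta$ and real $q$, let $\Sigma(p,q)$ be the supremum of $\int_p^{1+\eta}\{\ell V(y)-y'^2\}$ over Lipschitz paths with $y(p)=q$ and $y(1+\eta)=0$. This function is lower semicontinuous. For $p>-\eta$,

$$-\frac{q^2}{1+\eta-p}\le\Sigma(p,q)\le\Psi(\ell)+2\eta\ell+\frac{q^2}{p+\eta}.$$

The lower bound comes from a straight path. The upper bound comes from (27), after prefixing a straight segment from $(-\eta,0)$. Starting a path with slope $z$ shows that, for small $t>0$,

$$\Sigma(p,q)\ge\Sigma(p+t,q+tz)+\ell\int_0^tV(q+t'z)dt'-tz^2.$$

Convolve this inequality with a smooth probability density supported in a small disc about the origin, and denote the smoothed functions by $\tilde\Sigma$ and $\tilde V$. Divide by $t$, let $t\to0$ and take $z=\tilde\Sigma_q/2$. The result is $\tilde\Sigma_p+\tilde\Sigma_q^2/4+\ell\tilde V\le0$.

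If the disc is small enough, then $|\tilde V-V|\le\eta$ and $c=\tilde\Sigma(0,0)-\tilde\Sigma(1,0)\le\Psi(\ell)+3\eta\ell$. So $S=\tilde\Sigma+cp$ satisfies (25) when $4\eta\ell\le\delta\Psi(\ell)$. ∎

It suffices to prove Theorem 1 along subsequences with $\lambda\to\lambda_0\in[0,\infty]$, and we assume this from now on. If $0<\lambda_0<\infty$, take $\ell=(1+2\delta)\lambda_0$ and a fixed solution of (25). Otherwise take $\ell=(1+2\delta)\lambda$, with $S=0$ if $\lambda_0=\infty$ and $S$ as in (26) if $\lambda_0=0$.

Put $U=\rho\min(\lambda,1)$. In all three cases $\rho S_q$ and its partial derivatives of orders one and two are bounded by $CU$, and

$$U^2\le v,\qquad U^2\le C\rho^2\Psi(\ell),\qquad nU=\min\{N,a^3/(3\pi\rho^2)\}\to\infty.\tag{28}$$

**Theorem 3.** *In cases* (a) *and* (b),

$$E\int(\hat w-s)^2f\le\Delta\Big(\frac\rho{1-\delta},G_n\Big)+(1+\delta+o(1))\rho^2\Psi(\ell)-\frac\delta4vM.$$

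**Proof.** Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(f)$. Let $F$ be the distribution function of $f$, and put $q=Q(m)$ and $u=(\rho/2)S_q(F,q)$. Then $\hat w-s=\xi_0+\xi_1+\xi_2$, where

$$\xi_0=u-(1-m)s,\qquad\xi_1=\hat s-ms,\qquad\xi_2=\hat u-u.$$

We have $q'=(1-m)f'/\rho$. Also $\int(S_pf+S_qq')dx=S(1,0)-S(0,0)=0$, the derivatives of $S$ being taken at $(F,q)$. Since $V(q)=m$, (25) gives

$$\|\xi_0\|^2=\Delta(\rho,G_n)+\rho^2\int(S_q^2/4+S_p)f\le\Delta(\rho,G_n)+(1+\delta)\rho^2\Psi(\ell)-\rho^2\ell M.\tag{29}$$

Here $\rho^2\ell=(1+2\delta+o(1))v$.

The bias and the mean squared error of $\hat F$ are $O(1/n)$, and $|\hat m-m|\le e_0$. Expanding $S_q$ to second order in $p$ and first order in $q$, we get

$$E\xi_2^2\le CU^2(n^{-1}+Ee_0^2),\qquad|E\xi_2|\le CU(n^{-1}+Ee_0).$$

By (22), $E\|e_0\|^2\le CaM/N=o(1)vM$. So (28) implies

$$E\|\xi_2\|^2=o(U^2),\qquad\|E\xi_2\|=o(U^2+vM).\tag{30}$$

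With Theorem 2 this gives

$$E\|\xi_1+\xi_2\|^2\le(1-\delta)^{-3/2}vM+o(U^2+vM).\tag{31}$$

For the cross term put $H=\int s^2m(1-m)f$. Since $|u|\le CU$ and $\|\xi_0\|\le C$, the Schwarz inequality, Theorem 2 and (30) yield

$$|\langle\xi_0,E\xi_1+E\xi_2\rangle|\le(CU+\sqrt H)\Big\{\int(E\xi_1)^2f_\vee\Big\}^{1/2}+C\|E\xi_2\|=o(U^2+vM+H).\tag{32}$$

Replacing $\rho$ by $\rho/(1-\delta)$ replaces $m$ by $(1-\delta)m$ wherever $m<1$. Hence $\Delta(\rho/(1-\delta),G_n)\ge\Delta(\rho,G_n)+2\delta H$, which absorbs the term $o(H)$. Finally $(1-\delta)^{-3/2}<1+7\delta/4$ for $\delta<1/10$. The theorem follows from (28), (29), (31) and (32). ∎

By (5) and case (b), in the EB setting the estimator (15) satisfies

$$R_n(\hat\theta)\le1-J\Big(\frac\rho{1-\delta},G_n\Big)+(1+\delta+o(1))\rho^2\Psi(\ell).\tag{33}$$

Given the level $\rho$ of Theorem 1, apply (33) to the estimator constructed at level $(1-\delta)\rho$. Its parameter $\ell$ equals $(1+2\delta+o(1))(1-\delta)^{-3}\lambda$. Letting $n\to\infty$ and then $\delta\to0$, and using Proposition 1, we obtain the upper bound in (9).

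## 5. Proof of Theorem 1 (Part II)

Now let the $\theta_j$ be merely independent. Put $d_j=\hat w-\hat w_{[j]}$. Since $\hat w_{[j]}$ is independent of $(X_j,\theta_j)$, (5) gives

$$R_n(\hat\theta)=1-J(0,G_n)+E\int(\hat w-s)^2f+\Omega,\tag{34}$$

where

$$\Omega=\frac1n\sum_jE\int\{(d_j^2-2\hat wd_j)f_j+2d_jf_j'\}.$$

**Lemma 4.** $\Omega\le(1+o(1))/(2\sqrt\pi N)+o(1)vM$.

**Proof.** Leaving out an observation changes $\hat f$ by at most $Ca/n$, and each of $\hat f'$, $\tilde f'$, $\hat d$ by at most $Ca^2/n$. Put $\eta=a^{5/2}/N=o(v)$. By (24) and (28),

$$|\hat s-\hat s_{[j]}|\le C\eta,\qquad|\hat u-\hat u_{[j]}|\le CUa/N=o(1/N).\tag{35}$$

By Lemma 2 and Theorem 2, $E\int|\hat w|f\le\int Dfm+C\sqrt v\le C(M+\sqrt v)$. So the terms of $\Omega$ containing $d_j^2-2\hat wd_j$ contribute at most $C\eta(\eta+M+\sqrt v)=o(1)vM+o(1/N)$. Since $\|f_j'\|_1\le1$, the part $\hat u-\hat u_{[j]}$ of $d_j$ contributes $o(1/N)$ to the remaining term.

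Let $A(x)$ be the event that, at $x$,

$$|\hat f|\le\rho/2,\qquad|\hat f'|\le\rho/2,\qquad|\tilde f'-\hat f'|\le\tau/2.$$

Because $a^2/n=o(\tau)$ and $\tau=o(\rho)$, on $A(x)$ we have $\hat s=\tilde f'/\rho$ and $\hat s_{[j]}=\tilde f'_{[j]}/\rho$ for every $j$. Therefore

$$|\hat s(x)-\hat s_{[j]}(x)-K_1'(x-X_j)/N|\le C\eta\,I\{A(x)^c\}.\tag{36}$$

We claim that $P\{A(x)^c\}\le C\bar m(x)$. It is enough to consider $\bar f(x)\le c\rho$ for a small constant $c$. By Lemmas 1 and 2, the means of the three variables defining $A(x)$ are then at most half their respective bounds in absolute value. Their variances are at most $Ca^3\bar f/n$, while $\tau^2=a^4\rho/n$. The Chebyshev inequality proves the claim.

Since $n^{-1}\sum_j|f_j'|\le C\bar f$, the error in (36) contributes at most $C\eta\int\bar f\bar m=o(1)vM$ to $\Omega$. For the main term, the Fourier transform of $K_1$ lies in $[0,1]$ and that of $f_j$ is bounded by $e^{-t^2/2}$. By the Parseval identity,

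$$\frac2{nN}\sum_j\int(K_1'*f_j)f_j'\le\frac1{\pi N}\int t^2e^{-t^2}dt=\frac1{2\sqrt\pi N}.\qquad∎$$

Insert Lemma 4 and case (a) of Theorem 3 in (34). The term $-\delta vM/4$ absorbs $o(1)vM$. Thus (33) holds for all independent means once $(1+o(1))/(2\sqrt\pi N)$ is added to its right side. The argument following (33) now gives the upper bound in (10). The same estimators serve in both parts, so letting $\delta$ decrease sufficiently slowly gives a single sequence attaining both bounds.

## 6. Proof of Theorem 1 (Part III)

For the lower bounds we perturb a slowly varying prior by a nearly Gaussian random function. Gaussian priors for exact constants go back to Pinsker (1980), and we use the van Trees argument as in Gill and Levit (1995). We begin with the slowly varying part.

Call a $C^1$ probability density $p$ *regular* if $\sup p<1$, $|p'|\le Cp$ and $C^{-1}\le(1+y^2)p(y)\le C$ for some $C$.

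**Lemma 5.** *For $\ell>0$ and $\eta>0$ there is a regular density with*
$$\ell\int p^2-\int(1-p)^2p'^2/p\ge(1-\eta)\Psi(\ell).$$
*There is also a regular density with $\int p^2-\int p'^2/p\ge(1-\eta)/48$.*

**Proof.** Let $P(h)=2\int_0^h(1-y)\{\ell(h-y)\}^{-1/2}dy$, so that $\partial\Phi(\ell,h)/\partial h=\ell\{1-P(h)\}$. An interior maximizer of $\Phi(\ell,\cdot)$ has $P(h)=1$. If $h=1$ is a maximizer, then $\ell-\frac85\sqrt\ell>0$, so $P(1)=4/(3\sqrt\ell)<1$. In either case there is $0<h<1$ with $P(h)\le1$ and $\Phi(\ell,h)>(1-\eta)\Psi(\ell)$.

Let $p_0$ be even and equal to $h$ on a central interval of length $\{1-P(h)\}/h$. Outside this interval let it decrease strictly in $|y|$ according to

$$(1-p_0)|p_0'|=p_0\sqrt{\ell(h-p_0)}.$$

The two tails have total mass $P(h)$. So $p_0$ is a $C^1$ density with exponential tails and $|p_0'|\le Cp_0$. The integral $I_0=\int(1-p_0)^2p_0'^2/p_0$ equals $\ell h-\ell\int p_0^2$. By a change of variable it also equals $2\int_0^h(1-y)\sqrt{\ell(h-y)}\,dy$. Thus $\ell\int p_0^2-I_0=\ell h-2I_0=\Phi(\ell,h)$.

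For the second assertion take $p_0$ logistic with scale $4$, for which $\int p_0^2=1/24$ and $\int p_0'^2/p_0=1/48$. In both cases, mixing $p_0$ with a small proportion of the Cauchy density makes it regular. The functionals converge as the proportion tends to zero, by dominated convergence. ∎

Write $\omega=\rho^2\Psi(\lambda)$. Let $\vartheta=\lambda$ if $\lambda_0=0$ and $\vartheta=1$ otherwise, and put $r=\rho\vartheta$. By (7) and Proposition 1,

$$r\to0,\qquad\vartheta\ge1/N,\qquad r^2+v\vartheta\le C_0\omega,\tag{37}$$

where $C_0$ depends only on $\lambda_0$. By Lemma 5 we can fix a regular $p$ and $A<\infty$ such that, for large $n$,

$$v\vartheta\int_{-A}^Ap^2-r^2\int(1-\vartheta p)^2p'^2/p\ge(1-\delta)\omega.\tag{38}$$

For $\lambda_0=0$ use the second assertion of the lemma. For $0<\lambda_0<\infty$ use the first with $\ell=\lambda_0$. For $\lambda_0=\infty$ use the first with a large fixed $\ell$, which makes $\int p^2$ close to $1$.

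**The random prior.** Let $g(x)=rp(rx)$. Regularity gives $|(\log g)'|\le Cr$ and the first of the following bounds. The second follows from these two facts.

$$g(y)/g(x)\le C(1+|x-y|)^2,\qquad|g(y)/g(x)-1|\le Cr(1+|x-y|)^3.\tag{39}$$

Choose $\zeta$ whose Fourier transform is smooth, even, $[0,1]$-valued, and zero at the origin and outside $[-\pi,\pi]$, with $\|\zeta'\|_2^2\ge(1-\delta)\pi^2/3$. Put

$$b=a\sqrt{1-\delta}/\pi,\qquad x_k=k/b,\qquad\zeta_k(x)=\sqrt b\,\zeta(bx-k).$$

Sums over $k$ run over the integers with $|x_k|\le A/r$. We claim that, uniformly in real coefficients $y_k$,

$$\int\Big(\sum_ky_k\sqrt{g(x_k)}\,\zeta_k\Big)^2\frac1g\le(1+o(1))\sum_ky_k^2.\tag{40}$$

The Parseval identity gives $\|\sum y_k\zeta_k\|_2^2\le\sum y_k^2$. By (39) and the rapid decay of $\zeta$,

$$\big|\{\sqrt{g(x_k)/g(x)}-1\}\zeta_k(x)\big|\le Cr\sqrt b\,(1+|bx-k|)^{-2}.$$

By the Schwarz inequality, the sum of these errors with weights $y_k$ has squared $L^2$ norm at most $Cr^2\sum y_k^2$. This proves (40).

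Define $\tilde\zeta_k$ by multiplying the Fourier transform of $\zeta_k$ by $e^{t^2/2}$. Then $\varphi*\tilde\zeta_k=\zeta_k$ and $\int\tilde\zeta_k=0$. The transform is supported in $|t|\le a\sqrt{1-\delta}$, so four integrations by parts give

$$|\tilde\zeta_k(x)|\le Ca^5N^{(1-\delta)/2}(1+|x-x_k|)^{-4}.\tag{41}$$

Let $\chi$ be smooth and odd, with $0\le\chi'\le1$, $|\chi|\le2a^2$, and $\chi(y)=y$ for $|y|\le a^2$. Let the $\beta_k$ be independent $N(0,1)$ variables. Put

$$c_k=\frac{g(x_k)}\rho,\quad\sigma_k=\frac{c_k}{1-c_k},\quad\alpha_k=\sqrt{\frac{\sigma_kg(x_k)}n},\quad g_\beta=g+\sum_k\alpha_k\chi(\beta_k)\tilde\zeta_k.$$

Here $\vartheta/C\le c_k\le\vartheta\sup p$, so $\alpha_k\le Cg(x_k)/\sqrt N$. By (39) and (41), $|g_\beta-g|\le Ca^8N^{-\delta/2}g$. Hence $g_\beta$ is the density of a probability distribution $G_\beta$. Its mixture density is

$$f_\beta=f_*+\sum_k\alpha_k\chi(\beta_k)\zeta_k,\qquad f_*=\varphi*g.$$

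By (39), uniformly in $x$ and $\beta$,

$$f_\beta=(1+o(1))g\le\vartheta\rho,\qquad|f_\beta'|\le\varphi*|g'|+|\varphi'|*|g_\beta-g|=o(g).\tag{42}$$

**The EB setting.** Given $\beta$, draw the $\theta_j$ independently from $G_\beta$. Given $X_1,\ldots,X_{n-1}$, the law of $\theta_n$ is $\bar G=E(G_\beta|X_1,\ldots,X_{n-1})$. By (5) and symmetry, every estimator has average risk at least $1-EJ(0,\bar G)$. Therefore

$$\epsilon_n^{EB}(\rho)\ge EJ(\rho,G_\beta)-EJ(0,\bar G).\tag{43}$$

Let $Y=\sum y_k\chi(\beta_k)$ and $\hat Y=E(Y|X_1,\ldots,X_{n-1})$. Let $\Lambda_k$ be the derivative in $\beta_k$ of the log joint density of $(\beta,X_1,\ldots,X_{n-1})$. Integration by parts gives $E(\hat Y-Y)\Lambda_k=\kappa y_k$, where $\kappa=E\chi'(\beta_0)$. By (40) and (42), for some positive $\eta_n\to0$ and all real $z_k$,

$$E\Big(\sum_kz_k\Lambda_k\Big)^2=\sum_kz_k^2+(n-1)E\int\frac{\{\sum_kz_k\alpha_k\chi'(\beta_k)\zeta_k\}^2}{f_\beta}\le\sum_kz_k^2\{1+(1+\eta_n)\sigma_k\}.$$

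The Schwarz inequality with $z_k=y_k/\{1+(1+\eta_n)\sigma_k\}$ yields

$$E(\hat Y-Y)^2\ge\kappa^2\sum_k\frac{y_k^2}{1+(1+\eta_n)\sigma_k}.$$

Now $EY^2\le\sum y_k^2$ and $\sigma_k/(1+\sigma_k)=c_k$. By (37), $1-\kappa^2\le4e^{-a^4/2}=o(\min_kc_k)$. Hence

$$E\hat Y=0,\qquad E\hat Y^2=EY^2-E(\hat Y-Y)^2\le(1+o(1))\sum_kc_ky_k^2.\tag{44}$$

Apply (44) for each $x$ with $y_k=\alpha_k\zeta_k'(x)$. In view of (42),

$$EJ(0,\bar G)\le(1+o(1))\int\Big\{f_*'^2+\sum_kc_k\alpha_k^2\zeta_k'^2\Big\}\frac1g.$$

Since $f_\beta\le\rho$, (4) and (42) also give

$$EJ(\rho,G_\beta)=E\int f_\beta'^2\frac{2\rho-f_\beta}{\rho^2}=(1+o(1))\int\Big\{f_*'^2+\sum_k\alpha_k^2\zeta_k'^2\Big\}\frac{2\rho-g}{\rho^2}.$$

The function $r^{-2}f_*'(y/r)=\int p'(y-rz)\varphi(z)dz$ tends to $p'(y)$ and is bounded in absolute value by $Cp(y)$. In the integrals containing $\zeta_k'^2$, (39) lets us replace $g$ by $g(x_k)$ with relative error $O(r)$. So with $\Gamma=b^2\|\zeta'\|_2^2/n$,

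$$EJ(0,\bar G)\le r^2\int\frac{p'^2}p+(1+o(1))\Gamma\sum_k\sigma_kc_k+o(r^2),$$

$$EJ(\rho,G_\beta)=r^2\int\vartheta p(2-\vartheta p)\frac{p'^2}p+(1+o(1))\Gamma\sum_k\sigma_kc_k(2-c_k)+o(r^2).$$

A Riemann sum with mesh $r/b\to0$ gives

$$\Gamma\sum_kc_k^2=(1+o(1))\frac{b^3\|\zeta'\|_2^2}N\,\vartheta\int_{-A}^Ap^2,\qquad(1-\delta)^{5/2}v\le\frac{b^3\|\zeta'\|_2^2}N\le v.$$

By (37), all the terms above are $O(\omega)$. Since $\sigma_kc_k(1-c_k)=c_k^2$ and $\int p^2\le1$, (37) and (38) imply

$$EJ(\rho,G_\beta)-EJ(0,\bar G)\ge\{1-\delta-3C_0\delta-o(1)\}\omega.\tag{45}$$

As $\delta$ is arbitrary, (43) and (45) give the lower bound in (9).

**The compound setting.** Keep the same joint distribution, and let $G_n$ be the empirical distribution of the realized means. Averaging (6) over the means gives

$$\epsilon_n^C(\rho)\ge EJ(\rho,G_n)-EJ(0,\bar G).\tag{46}$$

Because $1/y\ge(2\rho-y)/\rho^2$ for $y>0$, every $f=f(\cdot;G)$ satisfies $J(\rho,G)\ge\rho^{-2}\int f'^2(2\rho-f)$.

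Let $E_\beta$ denote expectation given $\beta$, and put $W_i=f^{(i)}(\cdot;G_n)-f_\beta^{(i)}$ for $i=0,1$. Given $\beta$, these are averages of $n$ independent centered terms. Hence

$$E_\beta W_1^2=\frac{\varphi'^2*g_\beta-f_\beta'^2}n,\qquad\int|E_\beta W_0W_1|\le\frac Cn,\qquad\int|E_\beta W_0W_1^2|\le\frac C{n^2}.$$

Moreover,

$$E_\beta(f_\beta'+W_1)^2(2\rho-f_\beta-W_0)=(f_\beta'^2+E_\beta W_1^2)(2\rho-f_\beta)-2f_\beta'E_\beta W_0W_1-E_\beta W_0W_1^2.$$

Integrating and using (42), we obtain

$$EJ(\rho,G_n)\ge\Big(1-\frac1n\Big)EJ(\rho,G_\beta)+\frac{(2-\vartheta)\|\varphi'\|_2^2-o(1)}N.$$

Here $2\|\varphi'\|_2^2=1/(2\sqrt\pi)$, $EJ(\rho,G_\beta)=O(\omega)$, and $\vartheta/N=o(v\vartheta)=o(\omega)$. Together with (45) and (46), this gives the lower bound in (10) and completes the proof of Theorem 1. ∎
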